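# A Counting Proof of the Error Guarantee for Self-Tuning Equi-width Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main theorem of Viswanathan, Jain, Laxman and Arasu: an equi-width histogram fitted to enough query feedback is almost as accurate as the best histogram with unrestricted bucket boundaries. We give a one-page proof whose only external ingredient is Hoeffding's inequality. The idea is to describe each histogram by $O(1/\epsilon)$ bits and take a union bound over the descriptions. The proof recovers the original sample bound with explicit constants and does not need a convex loss. It also shows that $O(1/\epsilon^3)$ queries suffice however spiky the data is. The printed theorem is false if read literally, chiefly because it omits an inequality that its proof uses. We state the missing conditions and show by example that none can be dropped.

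## 1 Introduction

Query optimizers rely on histograms to predict how many records a predicate selects. A *self-tuning* histogram is built from the observed cardinalities of past queries, without a scan of the data [1, 10]. A basic question is how much feedback is needed before such a histogram can be trusted on new queries.

Viswanathan et al. [13] posed this as a learning problem. Their main result [13, Theorem 2] concerns the equi-width histogram that minimizes the training error plus an entropy regularizer. It compares this histogram with the best one having at most $k$ buckets, each of width at least $\Delta$. If queries have length at most $|Q|$, then on the order of $(|Q|/\Delta)^3\epsilon^{-4}\log\frac1\delta$ training queries make the normalized excess error at most $\epsilon$.

Their proof rests on a fast-rate theorem for strongly convex objectives [8, 11], which is in turn proved through localized Rademacher complexities. Applying it requires a strong convexity estimate for the entropy and an auxiliary minimizer of the regularized expected error. An $L_2$ approximation bound is then balanced against the regularization weight and the number of buckets.

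In this paper, we show that counting is enough. We next list our contributions:

*1. An elementary proof:* The estimate for a range query is a difference of two prefix sums, and prefix sums are monotone. After rounding on an $m\times m$ grid, there are at most $4^m$ monotone sequences. We apply Hoeffding's inequality once to each. We use no convexity, symmetrization, contraction or chaining.

*2. A stronger guarantee:* The proof covers every Lipschitz loss and also the unregularized problem. It needs only $O(\epsilon^{-3}+\epsilon^{-2}\log\frac1\delta)$ queries, whatever the values of $|Q|$ and $\Delta$.

*3. The missing hypotheses:* The proof in [13] invokes $k\ge r/\Delta$, where $r$ is the domain size, but the statement does not assume this. The statement also leaves the regularization weight and the range of $\delta$ unspecified. We supply all three conditions and show that the theorem fails if any one is dropped.

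**Outline:** Section 2 fixes notation and Section 3 states the theorem. Section 4 gives the counterexamples, Section 5 discusses earlier work, and Section 6 concludes. The complete proof is in Appendix A.

## 2 Notation and Preliminaries

We keep the notation of [13]. A relation has $M$ records, and the column of interest takes values in $\{1,\dots,r\}$. A histogram partitions this domain into intervals called buckets and assigns them nonnegative counts with total $M$. We identify it with the vector $\mathbf h\in\mathbb R^r$ obtained by spreading each count evenly over its bucket.

A range query $[\ell,u]$ is identified with its indicator vector $\mathbf q\in\{0,1\}^r$. Its true cardinality is $s_{\mathbf q}$ and its estimated cardinality is $\mathbf q^T\mathbf h$. Logarithms are natural.

**Lipschitz losses:** A loss $f$ is $L_f$-Lipschitz if $|f(y;s)-f(y';s)|\le L_f|y-y'|$ for all $y,y',s$.

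**Concentration:** The following is the only result that our proof takes from elsewhere.

**Theorem 1 (Hoeffding [5]).** *Let $Z_1,\dots,Z_N$ be independent copies of a random variable $Z$ with values in $[-a,a]$. Then, for every $t>0$,*
$$\Pr\Big[\mathbb E Z>\frac1N\sum_{i=1}^N Z_i+t\Big]\le \exp\Big(-\frac{Nt^2}{2a^2}\Big).$$

## 3 Method

In this section, we recall the learning problem and the estimator of [13], and then state the guarantee.

### 3.1 Problem Formulation

The training queries $\mathbf q_1,\dots,\mathbf q_N$ are drawn independently from an unknown distribution $\mathcal D$ over range queries. Let $|Q|$ be the largest length of a query in its support. The expected error and the training error of $\mathbf h$ are
$$F(\mathbf h)=\mathbb E_{\mathbf q\sim\mathcal D}\,f(\mathbf q^T\mathbf h;s_{\mathbf q}),\qquad \hat F(\mathbf h)=\frac1N\sum_{i=1}^N f(\mathbf q_i^T\mathbf h;s_{\mathbf q_i}).$$

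Let $\mathcal C$ be the set of histograms with at most $k$ buckets, each of width at least $\Delta$. The benchmark $\mathbf h^*$ minimizes $F$ over $\mathcal C$. Every $\mathbf h\in\mathcal C$ satisfies
$$\sum_{i=1}^r h_i=M,\qquad 0\le h_i\le \frac M\Delta\quad\text{for all }i.\tag{1}$$

### 3.2 Equi-width Approach

As in [13], let $b$ divide $r$, and split the domain into $b$ buckets of width $r/b$. Let $\mathcal C'$ be the set of vectors that are constant on these buckets and satisfy (1). This is the set $\{B\mathbf w:\mathbf w\in\mathcal K\}$ of [13].

For $\mathbf h\in\mathcal C'$, the $b$ bucket counts divided by $M$ form a probability vector. Let $H(\mathbf h)\in[0,\log b]$ be its entropy. Given a weight $\lambda\ge0$, the learned histogram is any
$$\hat{\mathbf h}\in\operatorname*{argmin}_{\mathbf h\in\mathcal C'}\ \hat F(\mathbf h)-\lambda H(\mathbf h).\tag{2}$$

**Theorem 2.** *Let $f$ be an $L_f$-Lipschitz loss, not necessarily convex. Let $\epsilon>0$, $0<\delta\le\frac12$ and $\lambda\log b\le M\epsilon/4$. Suppose that*
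$$N\ge C_1\Big(\frac{|Q|}{\Delta}\Big)^3\frac{L_f^4\log\frac1\delta}{\epsilon^4},\qquad b\ge C_2\,\frac r\Delta\cdot\frac{|Q|L_f^2}{\Delta\epsilon^2},\tag{3}$$
*where $C_1=1152$ and $C_2=8$. Then, with probability at least $1-\delta$, every solution of (2) satisfies*
$$F(\hat{\mathbf h})\le F(\mathbf h^*)+M\epsilon.$$
*With $a=\min\{1,|Q|/\Delta\}$, the same conclusion holds if (3) is replaced by*
$$N\ge\frac{32a^2L_f^2}{\epsilon^2}\Big(\frac{24L_f}{\epsilon}+\log\frac1\delta\Big),\qquad b\ge\frac{8rL_f}{\Delta\epsilon}.\tag{4}$$

The proof is in Appendix A. The first part is Theorem 2 of [13] with its conditions made explicit:

- **Number of queries.** The bound on $N$ in (3) is the printed one. We make the usual assumption that the failure probability $\delta$ is at most $\frac12$.

- **Number of buckets.** The printed bound has $k$ where (3) has $r/\Delta$. The original proof selects a $b$ satisfying the inequality in (3), and in its last step invokes $k\ge r/\Delta$. Under that assumption, the printed bound implies ours. Without it, the printed statement is false (Section 4).

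- **Regularization.** The printed statement does not fix $\lambda$. The original proof incurs the same error term $\lambda\log b$ as ours, and we allow every $\lambda$ that keeps this term at most $M\epsilon/4$. The particular value chosen in that proof can be too large, because a factor $\sqrt{\log b}$ is dropped at the end (Section 4).

The second part is new to this setting in that spiky data calls for more buckets but not for more queries. For the absolute loss we have $L_f=1$, and $a\le1$ gives the following.

**Corollary 3.** *Let $f(y;s)=|y-s|$, and let $\epsilon,\delta,\lambda$ be as in Theorem 2. If*
$$N\ge\frac{768}{\epsilon^3}+\frac{32\log\frac1\delta}{\epsilon^2},\qquad b\ge\frac{8r}{\Delta\epsilon},$$
*then $F(\hat{\mathbf h})\le F(\mathbf h^*)+M\epsilon$ with probability at least $1-\delta$.*

## 4 Examples

In this section, we show that each of the three conditions is needed, whatever the constants $C_1$ and $C_2$. All examples use the absolute loss. None is used in the proof of Theorem 2.

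The first two share an instance. Let $r=n\Delta$ with $n\ge2$, spread the records evenly over $[1,\Delta]$, and let $[1,\Delta]$ be the only query. Then $|Q|=\Delta$, and $F(\mathbf h^*)=0$ for every $k\ge2$. A histogram that puts a fraction $p$ of its mass on $[1,\Delta]$ has $\hat F=F=M(1-p)$.

**Number of buckets:** Every entry of a histogram in $\mathcal C'$ is at most $Mb/r$, so $p\le b/n$. Hence error $M\epsilon$ requires $b\ge(1-\epsilon)r/\Delta$. For $k=2$ and $\epsilon=\frac14$, however, the printed condition is just $b\ge32C_2$. Given any such $b$, take $n=2b$. The error is then at least $M/2$ for all $N$ and $\lambda$.

**Regularization:** Take $b=r$. A histogram with mass fraction $p$ on $[1,\Delta]$ has entropy at most
$$\log2+p\log\Delta+(1-p)\log r=\log(2r)-p\log n.$$
The uniform histogram has objective value at most $M-\lambda\log r$ in (2). Comparing with it, for $\lambda>0$ the minimizer has
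$$p\le\frac{M/\lambda+\log2}{\log n}.$$
The proof in [13] sets $\lambda=M|Q|L_f\sqrt{b\log(1/\delta)/(r\Delta N\log b)}$. Fix $\epsilon<1$ and $\delta$, and fix $N$ and $\Delta$ large enough that (3) holds for all $n$. As $n\to\infty$, this choice gives $M/\lambda=O(\sqrt{\log n})$. Thus $p\to0$, and the error tends to $M$.

**Confidence:** If $\delta$ may approach 1, then (3) permits $N=1$. Take $k=3$, $\lambda>0$ and $b=r=3\Delta$, with $\Delta$ large enough for (3). Let the three blocks of width $\Delta$ hold $2M/3$, $M/3$ and $0$ records, spread evenly. Let $\mathcal D$ be uniform over these blocks.

The objective in (2) is strictly convex, so by symmetry its minimizer gives equal mass to the two blocks that were not queried. Their true counts differ by at least $M/3$. Hence $F(\hat{\mathbf h})\ge M/9$ with probability 1, while $F(\mathbf h^*)=0$.

## 5 Related Work

Self-tuning histograms go back to Aboulnaga and Chaudhuri [1], and ISOMER [10] fits them by maximum entropy. The closest work to ours is [13]. The problem, the estimator and the form of the guarantee come from that paper. So do two ideas that we keep: splitting the error into an estimation term and an approximation term, and averaging $\mathbf h^*$ over equi-width buckets. We bound both terms differently.

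Our method for the estimation term is classical in statistics, where it is called *bracketing*. It goes back to Blum [3] and DeHardt [4]. It is also well known that bounded monotone functions admit $e^{O(1/\epsilon)}$ brackets of size $\epsilon$ [12, Theorem 2.7.5]. We need only the easy $L_1$ case, which we prove directly. What we add is the observation that this single-scale count already gives the full bound of [13], including when queries are much shorter than $\Delta$.

Another route is through Rademacher bounds for linear predictors [2, 7], using $\|\mathbf h\|_2\le M/\sqrt\Delta$ and $\|\mathbf q\|_2\le\sqrt{|Q|}$. These give a sample size of order $(|Q|/\Delta)L_f^2\epsilon^{-2}\log\frac1\delta$, which is better than (4) in its dependence on $\epsilon$. Written out in full, that route needs symmetrization, the contraction principle and the bounded differences inequality. Our proof needs none of these.

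Hu et al. [6] use the fat-shattering dimension to prove that selectivity functions are learnable for every range space of bounded VC-dimension. Wu et al. [14] study predictors induced by signed measures, and also express selectivities through cumulative distribution functions. Shen et al. [9] prove regret bounds for online selectivity estimation. These works treat broader settings and do not target the guarantee for the estimator (2).

## 6 Conclusions

In this paper, we derived the equi-width guarantee of [13] from a count of monotone sequences and Hoeffding's inequality. The argument removes the convexity assumption, gives a sample size independent of the shape of the data, and makes the conditions on $b$, $\lambda$ and $\delta$ explicit. We have treated only the one-dimensional theorem, and we do not claim that the exponent 3 in Corollary 3 is optimal. It would be interesting to obtain the exponent 2 by an equally elementary argument.

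## References

[1] A. Aboulnaga and S. Chaudhuri. Self-tuning histograms: Building histograms without looking at data. In *SIGMOD*, 1999.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

[3] J. R. Blum. On the convergence of empiric distribution functions. *Ann. Math. Statist.*, 26, 1955.

[4] J. DeHardt. Generalizations of the Glivenko–Cantelli theorem. *Ann. Math. Statist.*, 42, 1971.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[6] X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy, and J. Yang. Selectivity functions of range queries are learnable. In *SIGMOD*, 2022.

[7] S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NIPS*, 2008.

[8] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *COLT*, 2009.

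[9] F. Shen, D. Panigrahi, and S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

[10] U. Srivastava, P. J. Haas, V. Markl, M. Kutsch, and T. M. Tran. ISOMER: Consistent histogram construction using query feedback. In *ICDE*, 2006.

[11] K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *NIPS*, 2008.

[12] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[13] R. Viswanathan, P. Jain, S. Laxman, and A. Arasu. A learning framework for self-tuning histograms. arXiv:1111.7295, 2011.

[14] P. Wu, H. Xu, R. Marcus, and Z. G. Ives. A practical theory of generalization in selectivity learning. *PVLDB*, 18, 2025.

## Appendix A: Proof of Theorem 2

*Proof.* Replace $\mathbf h$ by $\mathbf h/M$, $f(y;s)$ by $f(My;s)/(ML_f)$, $\lambda$ by $\lambda/(ML_f)$, and $\epsilon$ by $\epsilon/L_f$. We may then assume $M=L_f=1$.

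By (1), every estimate made by a histogram in $\mathcal C\cup\mathcal C'$ lies in $[0,a]$. So the losses of any two such histograms on a query differ by at most $a$. This proves the theorem when $\epsilon\ge a$.

Assume from now on that $\epsilon<a\le1$. Then (3) implies (4), because $\log\frac1\delta\ge\log2$ and $\epsilon<a\le|Q|/\Delta$ give
$$\frac{32a^2}{\epsilon^2}\Big(\frac{24}\epsilon+\log\frac1\delta\Big)\le\frac{1152\,a^2\log\frac1\delta}{\epsilon^3}\le1152\Big(\frac{|Q|}\Delta\Big)^3\frac{\log\frac1\delta}{\epsilon^4},\qquad \frac1\epsilon\le\frac{|Q|}{\Delta\epsilon^2}.$$
It therefore suffices to work under (4).

Let $\bar{\mathbf h}$ be obtained by averaging $\mathbf h^*$ over each of the $b$ equi-width buckets. Averaging preserves (1), so $\bar{\mathbf h}\in\mathcal C'$. Write
$$F(\hat{\mathbf h})-F(\mathbf h^*)=\underbrace{F(\hat{\mathbf h})-F(\bar{\mathbf h})}_{E_1}+\underbrace{F(\bar{\mathbf h})-F(\mathbf h^*)}_{E_2}.$$

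**Bound on $E_1$:** For $\mathbf h\in\mathcal C'$, the prefix sums $c_{\mathbf h}(x)=\sum_{i\le x}h_i$ are nondecreasing, with $c_{\mathbf h}(0)=0$ and $c_{\mathbf h}(r)=1$. The estimate for $[\ell,u]$ is $c_{\mathbf h}(u)-c_{\mathbf h}(\ell-1)$.

Draw $[\ell,u]$ from $\mathcal D$, and let $X$ be $\ell-1$ or $u$ according to a fair coin. Put $m=\lceil16/\epsilon\rceil\le17/\epsilon$. Let $t_0=0$ and $t_m=r$. For $0<j<m$, let $t_j$ be the least $t$ with $\Pr[X\le t]\ge j/m$. Then
$$\Pr[t_{j-1}<X<t_j]\le\frac1m\qquad(1\le j\le m).\tag{5}$$

Define the *signature* $\sigma$ of $\mathbf h$ by $\sigma_j=\lfloor m\,c_{\mathbf h}(t_j)\rfloor$, so that $0=\sigma_0\le\dots\le\sigma_m=m$. Writing each of the $m$ increments as a run of ones followed by a zero encodes $\sigma$ in $2m$ bits. Hence at most $4^m$ signatures occur.

If $\mathbf h$ has signature $\sigma$, then $m\,c_{\mathbf h}(x)$ lies in $[\sigma_j,\sigma_j+1)$ when $x=t_j$. By monotonicity, it lies in $[\sigma_{j-1},\sigma_j+1)$ when $t_{j-1}<x<t_j$. So the prefix sums at $x$ of two histograms with signature $\sigma$ differ by at most
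$$d_\sigma(x)=\frac1m\Big(1+\sum_{j=1}^m(\sigma_j-\sigma_{j-1})\,\mathbf 1[t_{j-1}<x<t_j]\Big).$$
Their losses on $[\ell,u]$ therefore differ by at most $d_\sigma(\ell-1)+d_\sigma(u)$. By (5), and since the increments sum to $m$, this bound has expectation $2\,\mathbb E\,d_\sigma(X)\le4/m\le\epsilon/4$.

For each signature that occurs, define
$$Z_\sigma(\mathbf q)=\inf\big\{f(\mathbf q^T\mathbf h;s_{\mathbf q})-f(\mathbf q^T\bar{\mathbf h};s_{\mathbf q})\ :\ \mathbf h\in\mathcal C'\text{ has signature }\sigma\big\}\in[-a,a].$$
By the previous paragraph, every $\mathbf h$ with signature $\sigma$ satisfies
$$F(\mathbf h)-F(\bar{\mathbf h})\le\mathbb E Z_\sigma+\frac\epsilon4.\tag{6}$$

The functions $Z_\sigma$ do not depend on the training sample. By Theorem 1, a union bound and (4), the inequalities
$$\mathbb E Z_\sigma\le\frac1N\sum_{i=1}^N Z_\sigma(\mathbf q_i)+\frac\epsilon4\tag{7}$$
hold for all $\sigma$ at once, except with probability at most
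$$4^m\exp\Big(-\frac{N\epsilon^2}{32a^2}\Big)\le4^{17/\epsilon}e^{-24/\epsilon}\,\delta\le\delta.$$

Now let $\sigma$ be the signature of $\hat{\mathbf h}$. The definition of $Z_\sigma$ and the optimality of $\hat{\mathbf h}$ in (2) give
$$\frac1N\sum_{i=1}^N Z_\sigma(\mathbf q_i)\le\hat F(\hat{\mathbf h})-\hat F(\bar{\mathbf h})\le\lambda\big(H(\hat{\mathbf h})-H(\bar{\mathbf h})\big)\le\lambda\log b\le\frac\epsilon4.\tag{8}$$
Combining (6), (7) and (8), we get $E_1\le3\epsilon/4$ with probability at least $1-\delta$.

**Bound on $E_2$:** An equi-width bucket lying entirely inside or entirely outside a query contributes equally to $\mathbf q^T\bar{\mathbf h}$ and $\mathbf q^T\mathbf h^*$. At most two buckets remain. By (1), each contributes between $0$ and $r/(b\Delta)$ to either estimate. Hence, by (4),
$$E_2\le\frac{2r}{b\Delta}\le\frac\epsilon4.$$

Thus $E_1+E_2\le\epsilon$ with probability at least $1-\delta$. $\square$
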